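# Nondegenerate H^∞ Optima with Analytic or Semialgebraic Data: Regularity and Polylogarithmic Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several frequency domain specifications compete, or the plant is uncertain, the optimum of an H^∞ problem need not be rational or smooth. This article shows, for two classes of such problems, that a continuous local optimum can still be approximated within ε by a stable rational function whose order is polynomial in log(1/ε). The first class has any number of design variables and a real analytic, strictly plurisubharmonic, n×n matrix valued performance function satisfying a rank condition. Here the optimal primal and dual functions are analytic off a countable set of frequencies, and order O(log^{2n}(1/ε)) suffices. The second class has one design variable and a continuous semialgebraic worst case performance, which can be improved to first order at each frequency separately. Here the optimum has finitely many singular frequencies, and order O(log²(1/ε)) suffices. Neither result assumes convexity. An example shows that the second bound is sharp, and that polynomials can require degree at least a positive power of 1/ε.

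## 0 Introduction

Worst case frequency domain design leads to the problem

$$\textbf{(OPT)}\qquad \text{minimize}\quad \gamma(f)=\sup_\theta\|\Gamma(e^{i\theta},f(e^{i\theta}))\|\quad\text{over } f\in\mathcal A_N ,$$

where $\mathcal A_N$ consists of the $\mathbb C^N$ valued functions analytic in the unit disk $D$ and continuous on its closure. Helton, Merino and Walker [HMW] used matrix valued $\Gamma$ to treat competing specifications and plant uncertainty. They derived primal-dual optimality conditions and solved them numerically in terms of Fourier coefficients. In their examples where the active specification changes with frequency, the dual function lost smoothness, convergence slowed, and finer grids helped little.

Two questions lie behind these observations. How complicated can the set of singular frequencies be? And what order must a controller have in order to come within $\varepsilon$ of the optimum?

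For smooth scalar $\Gamma$ with suitable sublevel sets the optimum is smooth [HMar], [W]. Competing constraints are studied in [HV], [DHM], and treated by finite dimensional approximation in [NB]. Even with rational data an optimum may be irrational [Me]. Rational functions converge very fast to a function with finitely many branch points [N], [GT]. In (OPT), however, the singular frequencies form a free boundary. They are not prescribed as in [Ce], and a priori they could form a Cantor set. Finiteness theorems for such free boundaries are known for scalar thin obstacle problems [Lew], [DSV]. We know of no earlier general rate faster than a power of the order for nonsmooth problems (OPT).

We prove the following for local solutions $f_*\in\mathcal A_N$.

* **Matrix valued performance (Theorem 2).** Let $\Gamma$ be $n\times n$, real analytic and strictly plurisubharmonic. Assume the rank condition of [HMW, Theorem 2], or only its restriction to the top eigenspace. Then the singular set is countable and order $O(\log^{2n}(1/\varepsilon))$ suffices. For $n=2$ the set is finite and order $O(\log^2(1/\varepsilon))$ suffices.
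* **Plant uncertainty (Theorem 3).** Let $N=1$, and let the worst case performance be continuous and semialgebraic, with a descent direction at each frequency. Then the singular set is finite and order $O(\log^2(1/\varepsilon))$ suffices. Any number of plants may be worst at once.
* **Sharpness (Theorem 4).** A test problem of [HMW] of the second kind requires order at least $c\log^2(1/\varepsilon)$.

The main step is an abstract theorem, proved in §2 and applied in §3. The component of the solution which measures the failure of strict complementarity has a quadratic form with values in a sector. This limits how fast it can decay, except near the zeros of an analytic function. An energy estimate shows that it would have to decay faster in order to vanish. So away from those zeros it is nearly constant, and rescaling it produces a problem with a smaller matrix. Plant uncertainty is treated by a different argument in §4, and the example is in §5.

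The constants depend on the problem and the solution, and we give no algorithm for locating the poles. The case $N\ge2$ without a rank condition remains open.

# Part I. Optimization Over H^∞

## 1 Recollections about Analytic Functions

### 1.1 Basic Set Up

A rational function in $\mathcal A_N$ has *order at most* $k$ if it equals $p/q$ with $q$ scalar and $\deg p,\deg q\le k$. Let $E_k(f)$ be the sup norm distance from $f$ to these functions. A controller obtained from such a function by a fixed rational linear fractional map has McMillan degree $O(k)$.

Near $e^{i\theta_0}$ we use the coordinate $s=x+iy$ given by $\zeta=e^{i(\theta_0+s)}$, so that the disk corresponds to $y>0$. For a real interval $I$ with midpoint $x_I$, let $D_I$ be the disk with diameter $I$, let $D_I^\pm$ be its upper and lower halves, and put $s_I=x_I+i|I|$. The concentric interval of length $\kappa|I|$ is $\kappa I$. Hardy spaces on $D_I^+$ are defined by harmonic majorants. See [G] for the standard facts about them.

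We write $a\approx b$ if $ca\le b\le Ca$. Throughout, $0<\varepsilon<1/3$ and $L=\log(1/\varepsilon)$.

**Definition 1.1** *A function* continues to sectors *at $x_0$ if it has a bounded analytic continuation to $\{|y|<c|x-x_0|<c^2\}$ for some $c>0$.*

### 1.2 Three Lemmas

These lemmas use classical ideas, and are proved in the Appendix. The first is a local factorization of the type in [HS].

**Lemma 1.1** *Let $0<\beta<1$, and let $0\ne F\in H^1(D_I^+)$ satisfy $|\arg F|\le\beta\pi/2$ a.e. on $I$. Then $F=AW$, where $A$ is analytic in $D_I$ and nonnegative on $I$, and $W$ is analytic in the upper half plane with $|W(s_I)|=1$. For every interval $J$,*

$$\left|\frac{W(s)}{W(s_J)}\right|^{\pm1}\le C\Big(\frac{|J|}{y}\Big)^{\beta}\quad(s\in D_J^+),\qquad \frac1{|J|}\int_J|W|^p\approx|W(s_J)|^p\quad(|p|<1/\beta),\tag{1}$$

*with constants depending only on $\beta$ and $p$.*

*If also $g\in H^1(D_I^+)$ and $\|g\|\le C|F|$ on $I$, then $g/A$ is in $H^p$, for $1\le p<1/\beta$, on a small half disk about any interior point of $I$.*

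**Lemma 1.2** *Let $\chi(s)=(R^2-s^2)^2$. Suppose that $u$ is in $H^1$ of a half disk about $0$ of radius greater than $R$, and that $|u|\le Ky^{-4}$ on the semicircle $|s|=R$. Then $\big|\int_{-R}^R\chi^2u\,dx\big|\le C_RK$.*

The third lemma is the pole clustering construction of [N], [GT].

**Lemma 1.3** *Let $f\in\mathcal A_N$ be Hölder continuous, and fix $B$ and an angle $\alpha>0$. Suppose the circle is covered by $M$ intervals $J$ with the following property. There is a function $h_J$, analytic and bounded by $B$ in the triangle below $J$ with base angles $\alpha$, which is continuous up to the interior of $J$ and satisfies $\|f-h_J\|\le B\varepsilon$ there. Then $E_k(f)\le C\varepsilon L$ for some $k\le CML^2$.*

*In particular, if $f$ continues to sectors at every point, then it is analytic across the circle off a finite set, and $E_k(f)\le Ce^{-c\sqrt k}$.*

## 2 Analytic Functions with Complementarity Boundary Conditions

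### 2.1 Charts

Let $\mathcal M$ be the space of self adjoint matrices with a given block diagonal structure. For $Z\in\mathcal M$ put $|Z|=(Z^2)^{1/2}$, a Lipschitz function of $Z$. The pairs $S,\Psi\ge0$ with $S\Psi=0$ have the familiar parametrization

$$\Psi=\tfrac12(|Z|+Z),\qquad S=\tfrac12(|Z|-Z).\tag{2}$$

**Definition 2.1** *A* chart *centered at $p_0=(t_0,Z_0)\in\mathbb R^m\times\mathcal M$ is a map $\Phi(t,Z)=\phi(t,Z,|Z|)$ into some $\mathbb C^d$, where $\phi$ is real analytic near $(t_0,Z_0,|Z_0|)$, such that for some complex quadratic form $Q$,*

$$\operatorname{re}Q(\Phi(p)-\Phi(p'))\ge c\|p-p'\|^2\qquad(p,p'\text{ near }p_0).\tag{3}$$

*Its* corank *is $\dim\ker Z_0$.*

*A function $w$, analytic in $D_I^+$ and continuous on the closure, is* $\delta$-attached over $I$ *if $\|w-\Phi(p_0)\|<\delta$ and, for $x\in I$, we have $w(x)=\Phi(p(x))$ with $\|p(x)-p_0\|<\delta$.*

### 2.2 Main High Level Theorem

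**Theorem 1** *Let $\Phi$ be a chart of corank $r$ and let $\delta'>0$. There are $\delta,C>0$ such that every $w$ which is $\delta$-attached over an interval $I$ has the following properties.*

(a) *In the interior of $I$, $w$ is locally Hölder continuous with exponent $1/2$, and continues analytically off a relatively closed countable set.*

(b) *For every $\varepsilon$, the interval $\frac12I$ is covered by at most $CL^{2r}$ intervals $J\subset I$ on which $\|w-h_J\|\le C\varepsilon$. Here $h_J$ is analytic in $D_J^-$, continuous on the closure, and $\|h_J-\Phi(p_0)\|<\delta'$.*

(c) *If $r=0$, then $w$ continues to $D_I$ and stays within $\delta'$ of $\Phi(p_0)$. If $r=1$, then $w$ continues to sectors at every interior point of $I$.*

**Proof.** We use induction on $r$. Assume $I=[-1,1]$ and $\Phi(p_0)=0$.

*Step 1. Normal form.* Matrices near $Z_0$ can be written as $e^X(Z_1\oplus Z_2)e^{-X}$. Here $Z_2$ acts on $\ker Z_0$, $Z_1$ is invertible on the orthogonal complement, and $X$ is small, skew adjoint and maps each of these spaces into the other. All three respect the blocks. By the inverse function theorem $(X,Z_1,Z_2)$ are analytic coordinates. The absolute value is $e^X(|Z_1|\oplus|Z_2|)e^{-X}$, and $|Z_1|$ is analytic in $Z_1$. Including $X$ and $Z_1$ in $t$, we may assume that $p_0=0$ and that the matrices are $r\times r$.

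By (3), the form $Q_1(\sigma)=Q(\phi_t(0)\sigma)$ on $\mathbb C^m$ has positive definite real part on $\mathbb R^m$, so it is nondegenerate. Let $V$ be the $Q$-orthogonal complement of $\phi_t(0)\mathbb C^m$. Then $(\sigma,\nu)\mapsto\phi(\sigma,0,0)+\nu$ is biholomorphic near $0\in\mathbb C^m\times V$.

We use $(\sigma,\nu)$ as coordinates and write $\phi=(\phi_1,\phi_2)$. Now $\phi(t,0,0)=(t,0)$, and (3) holds on a smaller neighborhood with the form $Q_1(\sigma)+Q(\nu)$.

Write the linear part of $\phi$, evaluated at $(t,Z,|Z|)$, as $(t+a(Z),b(Z))$. This positively homogeneous map also satisfies (3). Given $Z,Z'$, choose $t-t'$ so that the difference of the first components is purely imaginary. Then $\operatorname{re}Q_1\le0$ on that difference, and hence

$$\operatorname{re}Q(b(Z)-b(Z'))\ge c\|Z-Z'\|^2.\tag{4}$$

For two points of the chart near $0$,

$$\nu-\nu'=b(Z)-b(Z')+o(1)\|Z-Z'\|+O(\|Z\|\,\|t-t'\|).$$

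Consequently

$$\operatorname{re}Q(\nu-\nu')\ge c\big(\|Z-Z'\|^2+\|\nu-\nu'\|^2\big)-C\|Z\|^2\|t-t'\|^2 .\tag{5}$$

Comparing $(t,Z)$ with $(t,0)$ gives

$$\operatorname{re}Q(\nu)\ge c\|\nu\|^2,\qquad\|\nu\|\approx\|Z\|,\qquad\|\operatorname{im}\sigma\|\le C\|\nu\|.\tag{6}$$

Write $w=(\sigma,\nu)$. If $\|\nu\|\le\varepsilon$ on $\frac12I$, then (b) holds with one interval and $h(s)=(\overline{\sigma(\bar s)},0)$. If $\nu\equiv0$, this $h$ continues $w$, and all assertions follow. This settles $r=0$. From now on $r\ge1$ and $\nu\not\equiv0$.

*Step 2. Energy.* Apply Lemma 1.2, with $R=7/8$, to the form in (3) evaluated at a difference quotient of $w$ in the real direction. On the semicircle the quotient is $O(\delta/y)$. Since $\Phi$ is Lipschitz, (3) gives

$$\int_{-3/4}^{3/4}\|w'\|^2\,dx\le C\delta^2 .\tag{7}$$

This holds on every subinterval after rescaling it to $[-1,1]$. The Hölder assertion follows.

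*Step 3. Intervals on which $\nu$ is nearly constant.* Let $\nu_j$ be linear coordinates on $V$. For a small fixed $\eta>0$ put

$$F_0=Q(\nu),\qquad F_j=Q(\nu)+\eta\nu_j^2 .$$

Throughout $D_I^+$ we have $\sum|F_j|\approx\|\nu\|^2$. On $I$, (6) gives $|F_j|\approx\|\nu\|^2$ and $|\arg F_j|\le\beta\pi/2$, with a fixed $\beta<1$. Factor $F_j=A_jW_j$ by Lemma 1.1.

Call $J\subset I$ *quiet* if every $|A_j|$ varies by at most a factor $2$ on $D_J$.

**Claim:** If $\delta$ is small and $J$ is quiet, then $\nu(x_J)\ne0$ and

$$\|\nu(s)-\nu(x_J)\|\le C\Big(\frac{|s-x_J|}{|J|}\Big)^{1/2}\|\nu(x_J)\|\qquad(s\in D^+_{J/4}).\tag{8}$$

The constant depends only on the chart.

To prove this, rescale $J$ to $[-1,1]$ and let $e^2$ be the mean of $\|\nu\|^2$ on $J$, with $e>0$. By (1), $|A_j(0)W_j(s_J)|\approx e^2$ for every $j$. Using (1) again,

$$c\,e^2y^{\beta}\le\|\nu(s)\|^2\le C\,e^2y^{-\beta}\qquad(s\in D_J^+).\tag{9}$$

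Thus difference quotients of $\nu$ are $O(e\,y^{-3/2})$ on $|s|=5/8$. Lemma 1.2 with $R=5/8$, together with (5), (6) and (7), gives

$$\int_{-R}^R\chi^2\|\nu'\|^2\le Ce^2+C\delta^2\max_{[-R,R]}\|\chi\nu\|^2 .$$

On the other hand,

$$\max_{[-R,R]}\|\chi\nu\|^2\le C\int_{-R}^R\|(\chi\nu)'\|^2\le Ce^2+C\int_{-R}^R\chi^2\|\nu'\|^2 .$$

The integrals are finite by (7). For small $\delta$ we conclude that $\int_{-1/2}^{1/2}\|\nu'\|^2\le Ce^2$. Hence

$$\|\nu(s)-\nu(0)\|\le Ce|s|^{1/2}\tag{10}$$

for real $|s|\le1/2$. The Poisson formula in the half disk of radius $1/2$, with (9) on its arc, extends (10) to $D^+_{J/4}$. Finally (9) and (10) give

$$\|\nu(0)\|\ge e\,(cy^{\beta/2}-Cy^{1/2})\qquad(0<y<1/4).$$

Since $\beta<1$, a small fixed $y$ yields $\|\nu(0)\|\ge ce$. This proves the claim.

*Step 4. Lowering the corank.* For real $\mu$ and $Y\in\mathcal M$ define

$$\Phi^\sharp(\mu,t,Y)=\big(\mu,\ \phi_1(t,\mu Y,\mu|Y|),\ \mu^{-1}\phi_2(t,\mu Y,\mu|Y|)\big).$$

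Since $\phi_2(t,0,0)=0$, this is analytic in $(\mu,t,Y,|Y|)$, also at $\mu=0$. Fix $Y_0$ of norm one. For two parameters near $(0,0,Y_0)$, the difference of the values of $\Phi^\sharp$ is

$$\big(\Delta\mu,\ \ \Delta t+O(|\Delta\mu|),\ \ b(Y)-b(Y')+O(|\Delta\mu|+\|\Delta t\|)\big),$$

up to $o(1)$ times the distance between the parameters. By (4), inequality (3) holds for the form $K_2\mu^2+K_1\sum\sigma_i^2+Q(\nu)$, if we take $K_1$ large, then $K_2$ large, and then the neighborhood small. So $\Phi^\sharp$ is a chart centered at $(0,0,Y_0)$. Its corank is at most $r-1$, because $Y_0\neq0$.

The polynomial map $\pi(\mu,\sigma,\nu)=(\sigma,\mu\nu)$ sends $\Phi^\sharp(0,0,Y_0)$ to $0$. Apply the induction hypothesis to each of these charts, with a tolerance so small that $\pi$ maps the corresponding ball into the ball of radius $\delta'$. By compactness of the unit sphere of $\mathcal M$, one threshold $\delta_1$ and one constant serve for all $Y_0$.

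Now let $J$ be quiet. Put

$$\mu=\|Z(x_J)\|,\qquad Y_0=Z(x_J)/\mu,\qquad w^\sharp=(\mu,\sigma,\nu/\mu).$$

On $J$ we have $w^\sharp=\Phi^\sharp(\mu,t,Z/\mu)$. By (5), (6) and (8), $w^\sharp$ is $C(\kappa^{1/2}+\delta)$-attached over $\kappa J$. Fix $\kappa$ and $\delta$ so that this number is less than $\delta_1$. Since $w=\pi(w^\sharp)$, *the conclusions for corank $r-1$ hold for $w$ over $\kappa J$, for every quiet $J$.*

*Step 5. Counting.* Every interior point of $I$ at which no $A_j$ vanishes is the midpoint of a quiet interval. The other points are isolated, so (a) follows. If $x\ne x_0$ is near $x_0$, the interval of length $c|x-x_0|$ about $x$ is quiet. For $r=1$ this proves (c).

For (b) we may assume $\max_{I/2}\|\nu\|>\varepsilon$. Then (7) gives $\int_{I/2}\|\nu\|^2\ge c\varepsilon^4$, and (1) gives $\max_{I/2}|A_j|\ge c\varepsilon^4$. Also $|A_j|\le C|y|^{-\beta}$ in $D_I$, so $|A_j|\le C$ for $|s|\le7/8$ by the mean value property.

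Jensen's formula and the Borel–Carathéodory inequality now give Landau's estimate for the logarithmic derivative: there are at most $CL$ points $s_l$ such that

$$\Big|\frac{A_j'(s)}{A_j(s)}\Big|\le\frac C{\rho(s)},\qquad\frac1{\rho(s)}:=L+\sum_l\frac1{|s-s_l|}\qquad(|s|\le3/4,\ \text{all }j).$$

The function $\rho$ is $1$-Lipschitz. Hence the interval of length $c\rho(x)$ about $x\in\frac12I$ is quiet whenever $\rho(x)>0$.

The points of $\frac12I$ within $\varepsilon^2$ of some $s_l$ lie in $O(L)$ intervals of length $2\varepsilon^2$. On these we take $h_J$ constant, using (7). The remaining set has $O(L)$ components, and the integral of $1/\rho$ over it is $O(L^2)$. It is therefore covered by $O(L^2)$ intervals $\frac\kappa2J$ with $J$ quiet. By Step 4, each of these needs $O(L^{2r-2})$ intervals. This proves (b). □

## 3 The Structure of H^∞ Optima

### 3.1 Definitions and Notation

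Let $\Gamma$ take nonnegative definite $n\times n$ values in $\mathcal M$. We call it *strictly plurisubharmonic* if the matrix $\sum_{j,k}\xi_j\bar\xi_k\,\partial^2\Gamma/\partial z_j\partial\bar z_k$ is positive definite for $\xi\ne0$.

Let $f_*$ be a local solution to (OPT) and $\gamma_*=\gamma(f_*)$. Let $P_\theta$ be the orthogonal projection onto the kernel of $\gamma_*I-\Gamma(e^{i\theta},f_*(e^{i\theta}))$. The *rank condition* is that for all $\theta$ and all $X\in\mathcal M+i\mathcal M$,

$$\textbf{(RC)}\qquad X=P_\theta XP_\theta\ \text{ and }\ \operatorname{tr}\Big(X\frac{\partial\Gamma}{\partial z_j}(e^{i\theta},f_*(e^{i\theta}))\Big)=0\ \text{ for all }j\quad\Longrightarrow\quad X=0 .$$

Hypothesis (47) of [HMW] is the same implication for all $n\times n$ matrices $X$, without the restriction $X=P_\theta XP_\theta$. So it implies (RC). For diagonal matrices, that is, for competing specifications or finitely many plants, (RC) says that the gradients of the active performances are linearly independent over $\mathbb C$.

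**Remark 3.1** In [HMW], $\Gamma$ is real symmetric and functions have real Fourier coefficients. Our results hold in that setting too. Optimality is used only to exclude descent directions, and these can be averaged with their reflections $\overline{h(\bar\zeta)}$. The same averaging at most doubles the order of an approximant.

### 3.2 Main H^∞ Optimization Result

**Theorem 2** *Let $f_*\in\mathcal A_N$ be a local solution to (OPT). Suppose that $\Gamma$ is real analytic and strictly plurisubharmonic near the graph of $f_*$ over the circle, and that (RC) holds. Let $\ell=\max_\theta\operatorname{rank}P_\theta\le n$. Then there is a nonzero $\mathcal M$ valued $\Psi\in L^1$ with*

$$\Psi\ge0,\qquad(\gamma_*I-\Gamma(\cdot,f_*))\Psi=0,\qquad g_j:=\operatorname{tr}\Big(\Psi\frac{\partial\Gamma}{\partial z_j}(\cdot,f_*)\Big)\in\zeta H^1 .\tag{11}$$

*For every such $\Psi$ the following hold.*

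1. *The functions $f_*$ and $\Psi$ are Hölder continuous with exponent $1/2$, and real analytic off a closed countable subset of the circle.*
2. *$E_k(f_*)\le C\exp(-ck^{1/(2\ell)})$. In particular, some rational $f$ of order $O(\log^{2\ell}(1/\varepsilon))$ has $\gamma(f)\le\gamma_*+\varepsilon$.*
3. *If $\ell\le2$, then the exceptional set is finite and $E_k(f_*)\le Ce^{-c\sqrt k}$.*

The conditions (11) are those of [HMW]. Treating $(f_*,g)$ as a single analytic disk follows the smooth theory of [Lem].

**Proof.** *Step 1. The dual function.* We repeat the argument of [HMW] under (RC). Consider the compact set of pairs $(\theta,v)$ with $v=P_\theta v$ and $\|v\|=1$. No $h\in\mathcal A_N$ makes $v^*D_z\Gamma[h]v$ negative on this whole set. By the Hahn–Banach theorem, a probability measure on the set annihilates all these functions.

Integrating the block diagonal part of $vv^*$ gives a measure $\Psi_0\,d\lambda$ on the circle, with $\Psi_0=P_\theta\Psi_0P_\theta\ge0$ of trace one. By the F. and M. Riesz theorem, $\operatorname{tr}(\Psi_0\,\partial_z\Gamma)\,d\lambda$ has a density in $\zeta H^1$. The vector $\operatorname{tr}(\Psi_0\,\partial_z\Gamma)$ is nonzero by (RC), so $\lambda$ is absolutely continuous. This gives (11).

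For any nonzero $\Psi$ satisfying (11), we have $g\not\equiv0$ by (RC). So $g\ne0$ a.e., and $P_\theta\ne0$ for every $\theta$.

*Step 2. Local convexity.* Fix $\theta_0$ and translate so that $f_*=0$ there. Write $\Lambda=\gamma_*I-\Gamma$ in blocks with respect to $E=\operatorname{range}P_{\theta_0}$ and $E^\perp$. Put

$$S=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21},\qquad T=\begin{pmatrix}I\\-\Lambda_{22}^{-1}\Lambda_{21}\end{pmatrix}.$$

Then $dS=T^*(d\Lambda)T$, and $\Lambda\Psi=0$ implies $\Psi=T\Psi_{11}T^*$. From now on $\Psi$ denotes $\Psi_{11}$, and $\mathcal M$ denotes the block diagonal self adjoint matrices on $E$. Along $z=f_*(x)$ we have

$$S(x,z)\ge0,\qquad\Psi\ge0,\qquad S\Psi=0,\qquad g=-\operatorname{tr}(\Psi\,\partial_zS).\tag{12}$$

The term subtracted in $S$ is nonnegative and vanishes at the origin, so its Levi form there is nonnegative. Taylor's formula therefore reads

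$$S=\tfrac12(U+U^*)-\mathcal L(z)+O(\|(x,z)\|^3).$$

Here $U(x,z)$ is a polynomial in $x,z$ with values in $\mathcal M+i\mathcal M$, and the quadratic form $\mathcal L$ satisfies $\mathcal L(z)\ge c\|z\|^2I$. By (RC), $\partial_zU(0)$ is surjective.

Complete $U$ by linear functions $U'$ so that $(s,z)\mapsto(s,U,U')$ is biholomorphic, and rename $(U,U')$ as $z$. This multiplies $g$ by an invertible bounded analytic matrix and preserves (12). In the new coordinates, near the origin,

$$D_z^2S[\xi,\xi]\le-c\|\xi\|^2I .\tag{13}$$

Define $G\in\mathcal M+i\mathcal M$, a linear function of $g$, by $g\cdot(\xi,0)=-\frac12\operatorname{tr}(G\xi)$. Then

$$G=\Psi+B(x,z)[\Psi],\tag{14}$$

where the linear map $B$ is real analytic in $(x,z)$ and $B(0,0)=0$.

Consider two solutions $(x,z,\Psi,g)$ and $(x',z',\Psi',g')$ of (12). Let $\Delta$ denote their difference and put $b=\operatorname{tr}(\Psi S_x)$. Expand the inequalities $\operatorname{tr}\Psi S(x',z')\ge0$ and $\operatorname{tr}\Psi'S(x,z)\ge0$ using (13), and add them. This gives

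$$2\operatorname{re}(\Delta g\cdot\Delta z)\ge\Delta b\,\Delta x+\operatorname{tr}(\Psi+\Psi')\big(c\|\Delta z\|^2-C|\Delta x|^2\big).\tag{15}$$

From (14) we also get

$$\operatorname{re}\operatorname{tr}\big((\Delta G)^2\big)\ge c\|\Delta\Psi\|^2-C\|\Psi\|^2\big(\|\Delta z\|^2+|\Delta x|^2\big).\tag{16}$$

*Step 3. Continuity of the dual function.* On a short interval, (14) gives $|\arg\operatorname{tr}G|\le\pi/12$ and $|\operatorname{tr}G|\approx\|\Psi\|\approx\|g\|$. Factor $\operatorname{tr}G=AW$ by Lemma 1.1, with $\beta=1/6$, and divide $g$ and $\Psi$ by $A$. The relations (12) still hold. Now $g\in H^2$ and $\|\Psi\|^{\pm1}\in L^5$ near $0$.

Take $x'=x+h$ in (15), multiply by $\chi^2$ and integrate over a short interval $[-R,R]$. The left side is $O(h^2)$ by Lemma 1.2. So is $h\int\chi^2\Delta b$, as one sees by moving the difference onto $\chi^2$. Hence $\int\chi^2\|\Psi\|\,\|\Delta f_*\|^2\le Ch^2$. By Hölder's inequality,

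$$\int\chi^2\|\Psi\|^2\|\Delta f_*\|^2\le\Big(\int\chi^2\|\Psi\|\,\|\Delta f_*\|^2\Big)^{3/4}\Big(\int\chi^2\|\Psi\|^5\|\Delta f_*\|^2\Big)^{1/4}\le C|h|^{3/2}.$$

Integrating (16) in the same way gives $\int\chi^2\|\Delta\Psi\|^2\le C|h|^{3/2}$. By the embedding $B^{3/4}_{2,\infty}(\mathbb R)\subset C^{1/4}$, the function $\Psi$ is Hölder continuous with exponent $1/4$ near $0$. Since $\|\Psi\|^{-5}$ is integrable, $\Psi(0)\ne0$. Also $g$ is continuous up to the real axis, and (12) holds everywhere near $0$.

*Step 4. The chart.* Let $t$ list the real coordinates of $x$, $(U-U^*)/2i$ and $U'$. Then $(x,z)\mapsto(t,S)$ is an analytic change of variables. By (2), the solutions of (12) are parametrized as $(x,z,g)=\phi(t,Z,|Z|)$, with $\phi$ analytic. Take the center $(0,\Psi(0))$ and the quadratic form

$$Q(s,z,g)=Ks^2+2g\cdot z+\eta\operatorname{tr}(G^2).$$

Near the center, $\operatorname{tr}\Psi\approx1$ and $|\Delta b|\le C(|\Delta x|+\|\Delta z\|+\|\Delta\Psi\|)$. If $\eta$ is small and then $K$ is large, (15) and (16) give

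$$\operatorname{re}Q(\Delta x,\Delta z,\Delta g)\ge c\big(|\Delta x|^2+\|\Delta z\|^2+\|\Delta\Psi\|^2\big),$$

which implies (3). So we have a chart. Its corank is at most $\ell-1$, since $\Psi(0)\ne0$.

The function $w(s)=(s,f_*(s),g(s))$ is $\delta$-attached over a short interval, so Theorem 1 applies. We recover $\Psi$ from $w$ analytically by (14). Undoing the changes of variables, and covering the circle by finitely many intervals, gives conclusion 1. Theorem 1(b) and Lemma 1.3, with $M=O(L^{2\ell-2})$, give conclusion 2. Theorem 1(c) and Lemma 1.3 give conclusion 3. □

The algorithms in [HMW] assume that the optimal dual function is in $L^2$. Under the hypotheses of Theorem 2 this assumption always holds.

# Part II. Plant Uncertainty

## 4 The Problem

### 4.1 Engineering Motivation

In single loop design, as in quantitative feedback theory, $N=1$ and the performance is a worst case over plants:

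$$\Gamma(e^{i\theta},z)=\max_{\alpha\in\mathcal P_\theta}\tilde\Gamma(e^{i\theta},\alpha,z)\ge0.\tag{17}$$

Suppose $\tilde\Gamma$ and the sets $\mathcal P_\theta$ are described by polynomial equations and inequalities. Then $\Gamma$ is semialgebraic, by the Tarski–Seidenberg theorem. We use the standard properties of such functions from [BCR].

Here (RC) fails as soon as two plants are worst at one frequency. The worst plant may also jump, or move from the interior of $\mathcal P_\theta$ to its boundary. We shall not need the smooth branches of critical points assumed in [HMW, Theorem 3].

**Definition 4.1** *A number $d\in\mathbb C$ is a* descent direction *at $(\theta_0,z_0)$ if for some $c>0$,*

$$\Gamma(e^{i\theta},z+\tau d')\le\Gamma(e^{i\theta},z)-c\tau$$

*whenever $0\le\tau\le c$ and $(\theta,z,d')$ is near $(\theta_0,z_0,d)$.*

If $\Gamma$ is continuous and convex in $z$, a descent direction exists unless $z_0$ minimizes $\Gamma(e^{i\theta_0},\cdot)$. In (17), with $\tilde\Gamma$ smooth and $\mathcal P_\theta$ compact and continuous in $\theta$, one exists if $0$ is not in the convex hull of the worst case gradients $\partial\tilde\Gamma/\partial z$.

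### 4.2 Main Result for Uncertain Plants

**Theorem 3** *Let $N=1$ and let the scalar function $\Gamma\ge0$ be continuous and semialgebraic. Let $f_*\in\mathcal A_1$ be a local solution to (OPT). Suppose there is a descent direction at every point $(\theta,f_*(e^{i\theta}))$ where $\Gamma=\gamma_*$. Then $f_*$ continues analytically across the circle off a finite set, and*

$$E_k(f_*)\le Ce^{-c\sqrt k}.$$

*In particular, some rational $f$ of order $O(\log^2(1/\varepsilon))$ has $\gamma(f)\le\gamma_*+\varepsilon$.*

**Proof.** Continuous semialgebraic functions are Hölder continuous on compact sets, so the last assertion follows from the others. Write $f=f_*$. By Lemma 1.3, it suffices to show that $f$ is Hölder continuous and continues to sectors everywhere.

*Step 1. Flatness.* Descent directions at a point form a convex cone, and being one is an open condition. A partition of unity therefore gives a continuous choice of them on the set where $\Gamma(\cdot,f)=\gamma_*$. If this set were not the whole circle, we could approximate that choice uniformly by a polynomial $h$. Then $\gamma(f+\tau h)<\gamma_*$ for small $\tau>0$. Hence $\Gamma(\cdot,f)\equiv\gamma_*$.

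Fix a point of the circle. In this proof $s$ is a Möbius coordinate centered there, so that the data remain semialgebraic. Rotate $z$ so that $-i$ is a descent direction. Locally the level set $\Gamma=\gamma_*$ is a graph

$$\operatorname{im}z=\omega(x,\operatorname{re}z).$$

Here $\omega$ is semialgebraic, Lipschitz in its second variable, and Hölder continuous in $x$ with some exponent $\kappa<1$. Let $\mathcal C_\pm$ be the open cones of half angle $\pi/(2p)$ about $\pm i$. Take $p>1$ so large that, for fixed $x$, no difference of two points of the graph lies in these cones.

*Step 2. Hölder continuity.* The function $\varphi$ which equals $\operatorname{re}((-iz)^p)$ on $\mathcal C_+$ and $0$ elsewhere is subharmonic. Suppose $f(x+iy)$ lies at height $d$ above a point $z_1$ of the graph at frequency $x$. For real $t$ we have $\varphi(f(t)-z_1)\le C|t-x|^\kappa$. The Poisson inequality in a fixed half disk gives $d^p\le Cy^\kappa$. Points below the graph are treated in the same way.

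So $f$ maps the disk of radius $y/2$ about $x+iy$ into an $O(y^{\kappa/p})$ neighborhood of one Lipschitz graph. Bloch's theorem gives $|f'(x+iy)|\le Cy^{\kappa/p-1}$. Thus $f$ is Hölder continuous.

*Step 3. Counting zeros.*

**Claim:** If $P(s,z)$ is a polynomial and $P(s,f(s))\not\equiv0$, then $P(s,f(s))$ has no zero other than possibly $0$ in some closed upper half disk about $0$.

The roots of $P(s,\cdot)$ are Puiseux series. It suffices to treat $F=f-a\not\equiv0$, where $a$ is a root with $a(0)=f(0)$. Choose a small radius $R$ with three properties.

(i) $F\ne0$ on the closed semicircle $|s|=R$. Almost every $R$ qualifies.

(ii) On each of $[-R,0]$ and $[0,R]$, the height $\operatorname{im}a-\omega(x,\operatorname{re}a)$ is identically zero or strictly monotone.

(iii) Near each $x_1$ with $0<|x_1|<R$ there are an integer $q\ge1$ and a real analytic function $\lambda$ with

$$\omega(x,\operatorname{re}a(x)+u^q)-\omega(x,\operatorname{re}a(x))=u^q\lambda(x,u)\qquad(u\ge0\text{ small}).$$

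For (iii) we use Puiseux's theorem with a parameter [P]: off finitely many values of $x$, a continuous semialgebraic function of $(x,\tau)$, $\tau\ge0$, is analytic in $(x,\tau^{1/q})$ near $\tau=0$ for some $q$. The factor $u^q$ appears because $\omega$ is Lipschitz.

We first bound the number of zeros of $F_1=F\mp i\eta$ in the open half disk, uniformly for small $\eta>0$. By (ii), the curve $a\pm i\eta$ meets the graph at no more than two values of $x$. On each remaining interval, $F_1$ omits a closed vertical ray from $0$, so its argument changes by at most $2\pi$.

Indent the contour at each exceptional value $x_1$. The increase of $\arg F_1$ along the counterclockwise semicircle of radius $\rho$ about $x_1$ is

$$\rho\frac d{d\rho}\int_0^\pi\log|F_1(x_1+\rho e^{i\vartheta})|\,d\vartheta .$$

The integral is bounded above as $\rho\to0$, so this increase exceeds $-1$ for arbitrarily small $\rho$. On $|s|=R$ the change of argument is bounded, by (i). The argument principle now bounds the number of zeros by a constant $V$ independent of $\eta$.

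Next we show that each zero $x_1\ne0$ of $F$ produces a nearby zero of $F-i\eta$ or $F+i\eta$, for all small $\eta$. For zeros in the open half disk this is Hurwitz's theorem. Let $x_1$ be real. By (ii), $a$ lies on the graph near $x_1$, so the boundary values of $F$ there omit $\mathcal C_\pm$. Take a small half disk about $x_1$ with $F\ne0$ on its arc. The number of solutions of $F=b$ in it is constant for small $b\in\mathcal C_+$, and also for small $b\in\mathcal C_-$.

Suppose both numbers are zero. Then $F$ maps a smaller half disk into one of the two sectors between the cones, say the one with $\operatorname{re}F>0$. On the real axis (iii) gives

$$F^{1/q}=u\,(1+i\lambda(x,u))^{1/q},\qquad u=(\operatorname{re}F)^{1/q}.$$

By the implicit function theorem, the first equation defines $u$ as an analytic function of $(s,F(s)^{1/q})$. This function of $s$ is real on the axis, so it continues by reflection. Hence $F$ is analytic at $x_1$. But a nonconstant analytic function vanishing at $x_1$ cannot map a half disk about $x_1$ into a sector of opening less than $\pi$. The sector $\operatorname{re}F<0$ is excluded in the same way, using (iii) with $-u^q$, which we may also assume.

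Thus $F$ has at most $2V$ zeros other than $0$, and the claim follows.

*Step 4. Reflection.* If $f$ is algebraic, its Puiseux series continues it to sectors. Assume it is not. The graph has dimension two, so it lies in a set $\Pi(x,z,\bar z)=0$, where $\Pi(s,z,v)$ is a nonzero square free polynomial. It has positive degree in $v$, since $f$ is not algebraic.

Choose distinct $v_1,v_2$ of modulus greater than $\|f\|_\infty$ with $\Pi(\cdot,\cdot,v_j)\not\equiv0$. Let $P$ be the product of these two polynomials with the leading coefficient and the discriminant of $\Pi$ in $v$. Apply the claim to $P$. On a punctured closed half disk the roots $v(s)$ of $\Pi(s,f(s),v)=0$ are then distinct and continuous, are analytic inside, and omit $v_1,v_2$.

On $(0,R)$ the function $\bar f$ equals one of these roots. So $\overline{v(\bar s)}$ continues $f$ across $(0,R)$, and the continued function omits $\bar v_1,\bar v_2$. Schottky's theorem on the disks $|s-x|<x$ bounds it uniformly on the disks $|s-x|<x/2$, for small $x>0$. The same holds for $x<0$. Hence $f$ continues to sectors. □

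### 4.3 Convex Performance

For convex problems we need not assume that a continuous solution exists.

**Corollary 1** *Let $N=1$. Let $\Gamma\ge0$ be continuous, semialgebraic and convex in $z$, with compact sublevel sets. Suppose that*

$$\gamma_*:=\inf_{f\in\mathcal A_1}\gamma(f)>\max_\theta\min_z\Gamma(e^{i\theta},z).$$

*Then the infimum is attained in $\mathcal A_1$, and the conclusions of Theorem 3 hold.*

**Proof.** Descent directions exist at level $\gamma_*$, so only attainment needs proof. Let $K_\theta=\{z:\Gamma(e^{i\theta},z)\le\gamma_*\}$. By convexity there is a trigonometric polynomial $a$ with $\Gamma(\cdot,a)<\gamma_*$. Moving points toward $a$ shows that $K_\theta$ is Hölder continuous in the Hausdorff metric, with some exponent $\kappa<1$.

A weak limit of a minimizing sequence gives $f\in H^\infty$ with $f\in K_\theta$ a.e. Separate $\mathcal A_1$ from the open convex set of continuous $u$ with $\Gamma(\cdot,u)<\gamma_*$. By the F. and M. Riesz theorem we obtain $0\ne g\in\zeta H^1$ with

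$$\int\max_{z\in K_\theta}\operatorname{re}(gz)\,d\theta\le0=\int\operatorname{re}(gf)\,d\theta .$$

Thus, for almost every $\theta$, we have $\operatorname{re}g(f-z)\ge0$ for all $z\in K_\theta$. In particular $\operatorname{re}g(f-a)\ge c|g|$. Apply Lemma 1.1 to $g(f-a)$ and divide $g$ by $A$. Locally we may then assume $g\in H^1$ and $|g(s)|\ge cy^\beta$, with $\beta<1$.

Suppose the disk of radius $2d$ about $f(s)$ lies in $K_x$. The point $z=f(s)+d\,\overline{g(s)}/|g(s)|$ lies in $K_t$ for $|t-x|\le cd^{1/\kappa}$. The Poisson formula gives

$$-d|g(s)|=\operatorname{re}g(s)(f(s)-z)\ge-Cy\,d^{-2/\kappa},$$

so $d^{1+2/\kappa}\le Cy^{1-\beta}$. Also $\operatorname{dist}(f(s),K_x)\le Cy^\kappa$, by subharmonicity. Hence $f(s)$ is within $Cy^c$ of the convex curve $\partial K_x$. Bloch's theorem, as in Step 2 above, shows that $f$ is Hölder continuous. □

## 5 An Example

We consider Case III of [HMW, Table 1], the test problem on which their computations behaved worst:

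$$\Gamma(e^{i\theta},z)=\max\big\{(\operatorname{re}[e^{-i\theta}+z])^2,\ (\operatorname{im}[e^{-i\theta}+z])^2\big\}.\tag{18}$$

**Theorem 4** *For (18), as $\varepsilon\to0$, the least order of a rational $f$ with $\gamma(f)\le\gamma_*+\varepsilon$ lies between $c\log^2(1/\varepsilon)$ and $C\log^2(1/\varepsilon)$. A polynomial with this performance has degree at least $c\varepsilon^{-1/16}$.*

**Proof.** Let $F=1/\zeta+f_*$ be the odd function with $F'=-\zeta^{-2}(1+\zeta^4)^{1/2}$. This is the classical conformal map onto the exterior of a square. Put $g=\zeta(1+\zeta^4)^{-1/2}\in\zeta H^1$. For $|\theta|<\pi/4$,

$$\frac d{d\theta}F(e^{i\theta})=-i\sqrt{2\cos2\theta},\qquad g(e^{i\theta})=\frac1{\sqrt{2\cos2\theta}} .$$

Also $F(i\zeta)=-iF(\zeta)$ and $g(i\zeta)=ig(\zeta)$. So $F$ traces the boundary of a square $[-a,a]^2$, and $\bar g$ is an outward normal.

Given $f\in\mathcal A_1$, write $\sqrt{\gamma(f)}=(1+\eta)a$. The function

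$$u=g\,\big((1+\eta)F-1/\zeta-f\big)\in H^1$$

has $\operatorname{re}u\ge0$ and $u(0)=\eta$. Hence $\eta\ge0$ and $\gamma_*=a^2>0$. The upper bound now follows from Corollary 1.

Suppose $f$ has order $k$ and $\gamma(f)\le\gamma_*+\varepsilon$, so that $\eta\le C\varepsilon$. By Kolmogorov's weak type inequality, $|u|\le\sqrt\varepsilon$ off a set of measure $C\sqrt\varepsilon$. Since $|g|\ge2^{-1/2}$ on the circle, $|f-f_*|\le C\sqrt\varepsilon$ off that set.

The function $r=\operatorname{re}[e^{-i\theta}+f]-a$ is rational of degree at most $2k+2$ in $x=\tan\frac12(\theta-\frac\pi4)$. Now $\operatorname{re}F-a$ vanishes for small $x<0$, and has modulus $\approx x^{3/2}$ for small $x>0$. Therefore

$$|r(x)|\ge c\varepsilon^{3/8},\qquad|r(-x)|\le C\varepsilon^{1/2}\tag{19}$$

on a set $X\subset[\varepsilon^{1/4},c]$ whose complement in that interval has measure $O(\sqrt\varepsilon)$. It follows that

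$$\int_X\log\Big|\frac{r(x)}{r(-x)}\Big|\frac{dx}x\ge cL^2 .$$

As in Newman's argument [N], each zero or pole of $r$ contributes at most

$$\int_0^\infty\log\Big|\frac{x+1}{x-1}\Big|\frac{dx}x=\frac{\pi^2}2 .$$

Hence $k\ge cL^2$.

If $f$ is a polynomial, Bernstein's inequality gives $|r''|\le Ck^2$ near $x=0$. Choose $x\approx\varepsilon^{1/4}$ with $x,3x\in X$. Then (19) gives

$$c\varepsilon^{3/8}\le|r(x)-2r(-x)+r(-3x)|\le Ck^2\varepsilon^{1/2},$$

so $k\ge c\varepsilon^{-1/16}$. □

On this problem, then, no method which returns a truncated Fourier series can converge faster than a power of its length.

# Part III. Appendix

## 7 Appendix: Proofs

**Proof of Lemma 1.1.** Let $\arg W$ be the Poisson integral of the function equal to $\arg F$ on $I$ and to $0$ elsewhere, and normalize $|W(s_I)|=1$. Then $\operatorname{re}W^{1/\beta}\ge0$, and the Schwarz lemma gives the first estimate in (1).

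For $|p|<1/\beta$, the positive harmonic function $\operatorname{re}W^p$ is comparable to $|W|^p$. This gives the upper bound for the mean of $|W|^p$. The lower bound follows from the upper bound for $-p$ and the Cauchy–Schwarz inequality.

Since $1/W\in H^1(D_I^+)$, the function $A=F/W$ is in $H^{1/2}$, and it is nonnegative on $I$. Write $A=bh^2$ with $b$ inner and $h\in H^1$ outer. On $I$ we have $bh=\bar h$. So $h+bh$ and $i(h-bh)$ are $H^1$ functions which are real on $I$, and they continue by reflection. Therefore $A=h\cdot bh$ continues as well.

For the last assertion, choose a small interval $J$ about the given point so that $A$ has no zero in $\overline{D_J}$ except possibly at $x_J$, and so that $g$ has nontangential limits at the ends of $J$. Then $A$ is outer in $D_J^+$, so $g/A$ is in the Smirnov class. It is bounded on the arc, and is $O(|W|)$ on $J$. By Smirnov's theorem it is in $H^p$. □

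**Proof of Lemma 1.2.** Move the integral to the semicircle by Cauchy's theorem. There $|\chi|^2=(2Ry)^4$. □

**Proof of Lemma 1.3.** Shrinking the intervals, we may assume that they partition the circle. Let $a$ be a Hölder exponent of $f$ and put $\rho=1-\varepsilon^{1/a}$. For $|\zeta|\le1$ we have $\|f(\zeta)-f(\rho\zeta)\|\le C\varepsilon$ and

$$f(\rho\zeta)=\frac1{2\pi}\sum_J\int_J\frac{f(e^{is})}{1-\rho\zeta e^{-is}}\,ds .$$

The kernel has $L^1$ norm $O(L)$, so replacing $f$ by $h_J$ causes an error $O(\varepsilon L)$. In the lower half plane the kernel is analytic and bounded by $\varepsilon^{-1/a}$.

Move each integral to the two slanted sides of the triangle with base angles $\alpha/2$. Discard the parts within $|J|\varepsilon^{1+1/a}$ of the ends of $J$, at a total cost $O(\varepsilon)$. Cut the rest dyadically into $O(L)$ segments. The integrand is analytic and $O(\varepsilon^{-1/a})$ on a neighborhood of each segment whose width is proportional to its length. So Gauss quadrature with $O(L)$ nodes has error at most $\varepsilon$ times that length. Each node contributes a rational function of $\zeta$ with one pole, which lies outside the closed disk. There are $O(ML^2)$ nodes in all.

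If $f$ continues to sectors everywhere, its singular points on the circle are isolated, hence finite in number. Use them as endpoints, adding one if there are none. For small $\alpha$ the continuation of $f$ serves as $h_J$, and $M$ does not depend on $\varepsilon$. □
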